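# Stability of Stochastic Approximation without Resetting the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the stochastic approximation procedure with Markov state-dependent noise

$$\theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},X_n),\qquad X_n\sim P_{\theta_{n-1}}(X_{n-1},\cdot).$$

Andrieu, Moulines and Priouret stabilize it by adaptive truncations which reinitialize both the parameter and the chain. We ask whether the chain has to be reset. Under their assumptions alone it does: every procedure which sees only the measurements and cannot reset the chain fails on some model. However, when $H$ and the log-densities of the invariant distributions are Lipschitz in $\theta$, it is enough to restart the parameter at a *random* point. If the kernels have a spectral gap on compact sets, the number of reinitializations then has a super-exponential tail and the algorithm converges. The map $\theta\mapsto P_\theta$ need only be measurable, and the gap may deteriorate arbitrarily fast near the boundary. The result holds for stepsizes $n^{-a}$ with $1/2<a\le1$. It is false for $a<1/2$, and false for a deterministic restart point.

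## 1. Introduction

Many statistical and simulation problems reduce to an equation

$$h(\theta):=\int H(\theta,x)\,\pi_\theta(dx)=0,\qquad\theta\in\Theta\subset\mathbb R^d,\tag{1}$$

in which $\pi_\theta$ is accessible only through a Markov kernel $P_\theta$ that leaves it invariant. Stochastic approximation (SA) alternates one transition of the chain with one small update of the parameter. The main difficulty is to keep the parameter in a compact set. As $\theta$ approaches the boundary of $\Theta$ the chain may mix more and more slowly, and a chain far from equilibrium may push $\theta$ further out.

Andrieu, Moulines and Priouret [1] solved this problem by adapting the expanding truncations of [7], [6]. Whenever the parameter leaves the active compact set, that set is enlarged, the parameter is reinitialized, and the chain is put back in a fixed set. The last operation, which we call the *reset*, makes the past irrelevant. It is the reason why [1] needs assumptions only on each compact set separately. The extension to discontinuous fields in [10] uses it as well.

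The reset discards the state of the sampler, and it is unavailable when the chain is a running system. The results which avoid it rely on quantitative information about the kernels throughout $\Theta$. They assume drift conditions uniform in $\theta$ [4], or bounds on the rate at which the drift and ergodicity constants deteriorate [19], [3], [2]; see also [20]. They also require regularity of $\theta\mapsto P_\theta$, unless updates are made increasingly rare, as with the random stepsizes of [3]. The central limit theorem of [9] covers the truncated recursion without reset, but takes the finiteness of the number of truncations as a hypothesis.

It is thus natural to ask whether the reset is needed when nothing quantitative is known about the kernels. Our answer has two parts.

First, the reset can be removed under conditions which involve only $H$ and $\pi_\theta$, the objects that are explicit in Markov chain Monte Carlo (MCMC). We prove stability (Theorem 6) and convergence (Theorem 7) for an algorithm which restarts the parameter at a random point and never touches the chain. The kernels need only have a spectral gap on compact sets, and $H$ needs only a first moment. As a byproduct we obtain a law of large numbers for adaptive MCMC which assumes neither the diminishing adaptation nor the containment condition of [18].

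Second, some such conditions are necessary. Under the assumptions of [1] alone, no procedure based on the measurements can dispense with the reset (Theorem 10). Even for reversible kernels with a common invariant distribution, stability can be lost if the restart point is deterministic, if the stepsizes are $n^{-a}$ with $a<1/2$, or if the stepsize counter is rewound as proposed in [1] (Theorem 11).

The proof of stability does not use the Poisson equation. A transition of the chain preserves the measure $d\theta\,\pi_\theta(dx)$, whatever the kernels, and an update of the parameter distorts it only slightly. With stepsizes $n^{-a}$, adaptation can therefore inflate probabilities by a factor of roughly $\exp(n^{1-a})$. Misleading the recursion over a unit of time has probability roughly $\exp(-n^a)$, and the second factor wins when $a>1/2$.

Operator norm bounds are the standard route to Hoeffding inequalities for Markov chains [14], [8]; here they are applied to the pair $(\theta_n,X_n)$. The volume argument and the counterexamples of Theorem 11 are inspired by the analysis of Maxwell's demon and Szilard's engine [16]. An earlier example of an adaptive sampler driven to infinity by kernels with a common target is given in [13].

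## 2. Key deterministic results

Write $\mathscr W_M=\{\theta\in\Theta:w(\theta)\le M\}$. We use the Lyapunov condition of [1].

**(A1)** $\Theta\subset\mathbb R^d$ is open and $h$ is continuous. There are a $C^1$ function $w:\Theta\to[0,\infty)$ and numbers $0<M_0<M_1<\infty$ such that:

1. $\mathscr L:=\{\langle\nabla w,h\rangle=0\}\subset\{w<M_0\}$;
2. $\mathscr W_{M_1}$ is compact;
3. $\langle\nabla w,h\rangle<0$ outside $\mathscr L$;
4. the closure of $w(\mathscr L)$ has empty interior.

Consider a sequence $\theta_k=\theta_{k-1}+\rho_k[h(\theta_{k-1})+\xi_k]$ with $\rho_k>0$. Call $(i,j]$ a *window* if $\sum_{i<k\le j}\rho_k\le1$, and put

$$S_{i,j}(\mathscr K)=\sum_{i<k\le j}\rho_k\xi_k1_{\mathscr K}(\theta_{k-1}).\tag{2}$$

We need Theorems 1 and 2 of [1] with the noise controlled on windows only. This variant is classical in substance [12], [5].

**Theorem 1.** *Assume (A1).*

*(i) There is $\eta_0>0$ with the following property. Suppose that $\theta_0\in\mathscr W_{M_0}$, that $\theta_1,\dots,\theta_{n-1}\in\Theta$, that all $\rho_k\le\eta_0$, and that $|S_{i,j}(\mathscr W_{M_1})|\le\eta_0$ for every window in $(0,n]$. Then $\theta_n\in\mathscr W_{M_1}$.*

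*(ii) Suppose that $\{\theta_k\}$ stays in a compact set $\mathscr K\subset\Theta$, that $\rho_k\to0$ and $\sum\rho_k=\infty$, and that $S_{i,j}(\mathscr K)\to0$ uniformly over windows as $i\to\infty$. Then $d(\theta_k,\mathscr L)\to0$.*

*Proof.* Let $\mathscr C\subset\operatorname{int}\mathscr C'$ be compact subsets of $\Theta$. Suppose that $\theta_i\in\mathscr C$, that $t=\sum_{i<k\le j}\rho_k\le2\tau$, and that $|S_{i,l}(\mathscr C')|\le\tau^2$ for $i<l\le j$. For small $\tau$, induction on $l$ gives $|\theta_l-\theta_i|\le2\tau\sup_{\mathscr C'}|h|+\tau^2$ and $\theta_l\in\mathscr C'$. By uniform continuity,

$$w(\theta_j)-w(\theta_i)=t\,\langle\nabla w,h\rangle(\theta_i)+o(\tau),\tag{3}$$

where the remainder is uniform as $\tau\to0$.

For (i), take $M\in(M_0,M_1)$, $\mathscr C=\mathscr W_M$, $\mathscr C'=\mathscr W_{M_1}$ and $\eta_0=\tau^2$. Cut the sequence into blocks with $t\in[\tau,2\tau]$, the last one possibly shorter. On $\{M_0\le w\le M\}$, the function $\langle\nabla w,h\rangle$ is bounded above by a negative constant. For small $\tau$, a complete block started there decreases $w$, and a block started in $\mathscr W_{M_0}$ ends in $\mathscr W_M$. Thus every block starts in $\mathscr C$ and stays in $\mathscr C'$.

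For (ii), take $\mathscr C=\mathscr K$. If $w(\theta_k)$ does not converge, there are $u<v$ strictly between its lower and upper limits with $[u,v]\cap w(\mathscr L)=\emptyset$. The same block argument shows that $w$ never reaches $v$ after a sufficiently late time at which $w<u$. This is a contradiction, so $w(\theta_k)$ converges. If a limit point lay outside $\mathscr L$, then by (3) infinitely many blocks would decrease $w$ by a fixed amount, which is impossible. ∎

## 3. Markov state-dependent noise without reset

### 3.1. The algorithm

Let $\mathsf X$ be a measurable space, and let $H(\theta,x)$ and $P_\theta(x,A)$ be jointly measurable in $(\theta,x)$. Let $\{\mathscr K_q\}$ be compact sets with $\mathscr K_q\subset\operatorname{int}\mathscr K_{q+1}$ and union $\Theta$. Let $\nu$ be a probability on $\mathscr K_0$ with a bounded Lebesgue density.

Given stepsizes $\gamma_n>0$ and levels $B_n\ge1$, let $H_n$ be the projection of $H$ onto the centered ball of radius $B_n$. Set

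$$F_n(\theta,x)=\theta+\gamma_nH_n(\theta,x),\qquad\varepsilon_n=\gamma_nB_n,\qquad\ell_n=\varepsilon_1+\dots+\varepsilon_n.$$

Start with $\kappa_0=0$ and $\theta_0\sim\nu$, independent of $X_0$. Iteration $n$ is as follows.

- Draw $X_n\sim P_{\theta_{n-1}}(X_{n-1},\cdot)$ and compute $\theta'=F_n(\theta_{n-1},X_n)$.
- If $\theta'\in\mathscr K_{\kappa_{n-1}}$, set $\theta_n=\theta'$ and $\kappa_n=\kappa_{n-1}$. Otherwise draw $\theta_n\sim\nu$ independently of the past and set $\kappa_n=\kappa_{n-1}+1$.

The iterations made with the active set $\mathscr K_q$ form *run $q$*, and $\kappa_\infty=\sup_n\kappa_n$ is the number of reinitializations. As in [1], updates are limited to size $\varepsilon_n$, but here a large update is shortened instead of causing a restart. If $|H|\le\inf_nB_n$, this is the algorithm of [6] with a random restart point.

### 3.2. Assumptions

**(A2)** There is a probability $\pi$ such that each $P_\theta$ has an invariant probability $\pi_\theta(dx)=p_\theta(x)\pi(dx)$ with $p_\theta>0$. For some $\theta_\circ\in\mathscr K_0$ we have $p_{\theta_\circ}=1$ and $\int|H(\theta_\circ,x)|\,\pi(dx)<\infty$. There are constants $1\le L_0\le L_1\le\cdots$ such that, for all $x$ and all $\theta,\theta'\in\mathscr K_q$,

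$$|H(\theta,x)-H(\theta',x)|\le L_q|\theta-\theta'|,\qquad|\log p_\theta(x)-\log p_{\theta'}(x)|\le L_q|\theta-\theta'|.$$

**(A3)** For each compact $\mathscr K\subset\Theta$ there is $\delta_{\mathscr K}>0$ such that

$$\operatorname{Var}_{\pi_\theta}(P_\theta g)\le(1-\delta_{\mathscr K})\operatorname{Var}_{\pi_\theta}(g),\qquad\theta\in\mathscr K,\quad g\in L^2(\pi_\theta).$$

We shall ask that $L_q$ grow slowly. This can always be arranged by inserting intermediate truncation sets, and doing so requires no knowledge of the kernels beyond their invariant distributions. Nothing will be asked of the constants $\delta_{\mathscr K}$.

We write $\mathbb P$ and $\mathbb E$ for the law of the algorithm when $X_0\sim\pi$. Almost sure statements under $\mathbb P$ hold for $\pi$-almost every initial state. Probability bounds hold, up to a constant factor, for every initial law with bounded density with respect to $\pi$.

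## 4. Control of the fluctuations

We begin with a bound for a single kernel, of the type used in [14], [8].

**Lemma 2.** *Let $P$ preserve a probability $\mu$ and satisfy $\operatorname{Var}_\mu(Pg)\le(1-\delta)\operatorname{Var}_\mu(g)$ on $L^2(\mu)$. If $\mu(f)=0$ and $|f|\le u$, then*

$$\|P(e^fv)\|_{L^2(\mu)}\le e^{2u^2/\delta}\|v\|_{L^2(\mu)}.$$

*Proof.* Put $g=e^fv$ and normalize so that $\|g\|=1$. Let $\sigma^2=\operatorname{Var}_\mu(g)$. Then $\|Pg\|^2\le1-\delta\sigma^2\le e^{-\delta\sigma^2}$. Moreover,

$$|\mu(fg^2)|=\big|\mu\big(f\,(g-\mu g)(g+\mu g)\big)\big|\le2u\sigma.$$

Jensen's inequality for the probability $g^2\mu$ gives $\|v\|^2\ge e^{-4u\sigma}$. Finally, $4u\sigma-\delta\sigma^2\le4u^2/\delta$. ∎

The next result is the key estimate. The adaptive process satisfies the Hoeffding inequality of a stationary chain, up to a factor $e^{I_n}$ which does not depend on the kernels.

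**Theorem 3.** *Assume (A2) and $\bar\gamma:=\sup_n\gamma_nL_{n-1}<1$. Let $\mathscr K$ be a compact set on which the inequality of (A3) holds. Let $f_1,\dots,f_n$ be measurable functions on $\Theta\times\mathsf X$ such that $|f_k|\le u_k$, $\int f_k(\theta,x)\pi_\theta(dx)=0$ for all $\theta$, and $f_k(\theta,\cdot)=0$ for $\theta\notin\mathscr K$. Then*

$$\mathbb E\exp\Big(\sum_{k=1}^nf_k(\theta_{k-1},X_k)\Big)\le\exp\Big(I_n+\frac2{\delta_{\mathscr K}}\sum_{k=1}^nu_k^2\Big),\tag{4}$$

*where*

$$I_n=C_\star L_n(1+\ell_n)\log(n+1)$$

*and $C_\star\ge2$ depends only on $d$, $\mathscr K_0$, $\mathscr K_1$, $\nu$ and $\bar\gamma$.*

*Proof.* Constants $C$ in this proof depend only on the quantities just listed. Let $m(d\theta,dx)=p_\theta(x)\,d\theta\,\pi(dx)$, and let $\|\cdot\|$ be the norm of $L^2(m)$. The set

$$G_r=\{\theta\in\mathscr K_n:d(\theta,\mathscr K_0)\le r\}$$

has volume $|G_r|\le e^{C(1+r)}$. For measurable $g\ge0$ define

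$$\begin{aligned}
\mathbf P_kg(\theta,x)&=\int P_\theta(x,dy)\,e^{f_k(\theta,y)}g(\theta,y),\\
\mathbf U_kg(\theta,x)&=1\{\theta\in\mathscr K_{k-1},\ F_k(\theta,x)\in\mathscr K_{k-1}\}\;g(F_k(\theta,x),x),\\
\mathbf R_rg(\theta,x)&=1_{G_r}(\theta)\int g(\theta',x)\,\nu(d\theta').
\end{aligned}$$

*Transitions.* Apply Lemma 2 for each $\theta\in\mathscr K$. For the other $\theta$, use that $P_\theta$ is a contraction of $L^2(\pi_\theta)$. Integration in $\theta$ gives

$$\|\mathbf P_kg\|\le e^{2u_k^2/\delta_{\mathscr K}}\|g\|.\tag{5}$$

*Updates.* Projection onto a ball is 1-Lipschitz. Hence, for $\theta,\theta'\in\mathscr K_{k-1}$,

$$|F_k(\theta,x)-F_k(\theta',x)|\ge(1-\gamma_kL_{k-1})|\theta-\theta'|.$$

The image of Lebesgue measure on $\mathscr K_{k-1}$ under $F_k(\cdot,x)$ is therefore at most $(1-\gamma_kL_{k-1})^{-d}$ times Lebesgue measure. Where the indicator in $\mathbf U_k$ is nonzero, we also have $p_\theta(x)\le e^{L_{k-1}\varepsilon_k}p_{F_k(\theta,x)}(x)$. Integrating first in $\theta$ and then in $x$, and using $\gamma_k\le\varepsilon_k$, we get

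$$\|\mathbf U_kg\|^2\le(1-\gamma_kL_{k-1})^{-d}e^{L_{k-1}\varepsilon_k}\|g\|^2\le e^{CL_n\varepsilon_k}\|g\|^2.\tag{6}$$

*Reinitializations.* For $\theta\in G_r$ and $\theta'\in\mathscr K_0$ we have $p_\theta\le e^{CL_n(1+r)}p_{\theta'}$. Jensen's inequality, the bound on $|G_r|$ and the boundedness of the density of $\nu$ give

$$\|\mathbf R_rg\|^2\le\int_{G_r}d\theta\int\nu(d\theta')\int g(\theta',x)^2p_\theta(x)\,\pi(dx)\le e^{CL_n(1+r)}\|g\|^2.\tag{7}$$

*Prescribed reinitialization times.* Fix $R\subset\{1,\dots,n\}$, and let $E_R$ be the event that $R$ is the set of reinitialization times up to $n$. For $1\le k\le n+1$, let $k^-$ be the largest element of $R\cup\{0\}$ smaller than $k$, and put $r_k=\sum_{k^-<j<k}\varepsilon_j$. On $E_R$ we have $\theta_{k-1}\in G_{r_k}$. Also $\sum_{k\in R\cup\{n+1\}}r_k\le\ell_n$.

Put $\mathbf S_k=\mathbf R_{r_k}$ if $k\in R$, and $\mathbf S_k=\mathbf U_k$ otherwise. Since $\kappa_{k-1}\le k-1$, the Markov property yields

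$$\mathbb E\big[e^{\sum_kf_k(\theta_{k-1},X_k)};E_R\big]\le\int\mathbf P_1\mathbf S_1\cdots\mathbf P_n\mathbf S_n1_{G_{r_{n+1}}\times\mathsf X}\;d(\nu\otimes\pi).$$

The density of $\nu\otimes\pi$ with respect to $m$ has norm at most $e^{CL_0}$. By the Cauchy–Schwarz inequality and (5)–(7), the right side is at most

$$\exp\Big(CL_n(1+|R|+\ell_n)+\frac2{\delta_{\mathscr K}}\sum_ku_k^2\Big).$$

*Summation.* Let $r_\circ=d(\mathscr K_0,\mathbb R^d\setminus\mathscr K_1)>0$. Over each completed run other than run 0, the $\varepsilon_k$ add up to at least $r_\circ$. Thus

$$\kappa_n\le1+\ell_n/r_\circ.\tag{8}$$

At most $(n+1)^{1+\ell_n/r_\circ}$ sets $R$ can occur, and summing over them proves (4). ∎

Applying (4) to $\pm sf_k$ and optimizing in $s>0$ gives the following.

**Corollary 4.** *Under the assumptions of Theorem 3, for $y>0$,*

$$\mathbb P\Big(\Big|\sum_{k=1}^nf_k(\theta_{k-1},X_k)\Big|\ge y\Big)\le2\exp\Big(I_n-\frac{\delta_{\mathscr K}\,y^2}{8\sum_ku_k^2}\Big).$$

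## 5. Bound on the number of reinitializations

We now specify the tuning of the algorithm.

**(A4)** The sequences $n^a\gamma_n$ and $n^{-b}B_n$ are bounded away from $0$ and $\infty$, where

$$\tfrac12<a\le1,\qquad0<b<\tfrac{2a-1}3.$$

In addition, $\log L_q=o(\log q)$ and $\sup_n\gamma_nL_{n-1}<1$.

Under (A4), $\ell_n=O(n^{1-a+b})$ and

$$I_n\le n^{1-a+b+o(1)}=o(n^{a-2b}).\tag{9}$$

Define $S_{i,j}$ by (2), with $\rho_k=\gamma_k$ and $\xi_k=H_k(\theta_{k-1},X_k)-h(\theta_{k-1})$. Let $\Omega_N(\mathscr K,\eta)$ be the event that $|S_{i,j}(\mathscr K)|>\eta$ for some window with $i\ge N$.

**Proposition 5.** *Assume (A2) and (A4), and let the inequality of (A3) hold on the compact set $\mathscr K$. For each $\eta>0$ there are $c,C>0$ such that, for all $N$,*

$$\mathbb P(\Omega_N(\mathscr K,\eta))\le C\exp(-cN^{a-2b}).$$

*Proof.* Let $h_k(\theta)=\int H_k(\theta,x)\pi_\theta(dx)$. By (A2),

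$$\sup_{\mathscr K}|h_k-h|\le C\int\big(|H(\theta_\circ,x)|+C-B_k\big)_+\,\pi(dx)\longrightarrow0.$$

For large $i$, replacing $h$ by $h_k$ therefore changes $S_{i,j}(\mathscr K)$ by at most $\eta/2$.

Each coordinate of $\gamma_k(H_k-h_k)1_{\mathscr K}$ satisfies the conditions of Theorem 3 with $u_k=2\varepsilon_k$. Since $\gamma_k\ge c/k$, a window satisfies $j\le Ci$, and

$$\sum_{i<k\le j}\varepsilon_k^2\le\max_{i<k\le j}\gamma_kB_k^2\le Ci^{2b-a}.$$

Apply Corollary 4 with $n=j$, taking $f_k=0$ and $u_k=0$ for $k\le i$. By (9),

$$\mathbb P(|S_{i,j}(\mathscr K)|>\eta)\le2d\exp(-ci^{a-2b})$$

for large $i$. Sum over $j\le Ci$ and $i\ge N$, and adjust the constants. ∎

**Theorem 6.** *Assume (A1), (A2), (A4) and $\mathscr K_0\subset\mathscr W_{M_0}$. Assume the inequality of (A3) on the single set $\mathscr W_{M_1}$. Then there are $c,C>0$ such that, for all $q$,*

$$\mathbb P(\kappa_\infty>q)\le C\exp(-cq^s),\qquad s=\frac{a-2b}{1-a+b}>1.$$

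*In particular, $\{\theta_n\}$ almost surely remains in a compact subset of $\Theta$.*

*Proof.* By (8), for large $q$ the $q$-th reinitialization cannot occur before time $N_q=\lfloor cq^{1/(1-a+b)}\rfloor$, where $c>0$ is a constant. For large $q$ we also have $\mathscr W_{M_1}\subset\mathscr K_q$, and $\gamma_k\le\eta_0$ for $k>N_q$.

Run $q$ starts in $\mathscr W_{M_0}$. Outside $\Omega_{N_q}(\mathscr W_{M_1},\eta_0)$, Theorem 1(i) shows that every value $\theta'$ proposed during this run lies in $\mathscr W_{M_1}$, so the run never ends. Proposition 5 gives the bound. ∎

Thus stability requires nothing of the kernels outside one compact set, beyond invariance of $\pi_\theta$. With (A3) on every compact set we obtain convergence.

**Theorem 7.** *Assume (A1)–(A4) and $\mathscr K_0\subset\mathscr W_{M_0}$. Then $d(\theta_n,\mathscr L)\to0$ almost surely. For every bounded measurable $f:\mathsf X\to\mathbb R$, almost surely,*

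$$\Big|\frac1n\sum_{k=1}^n\big(f(X_k)-\pi_{\theta_{k-1}}(f)\big)\Big|\le n^{-(a-b)/2+o(1)}.\tag{10}$$

*Proof.* By Theorem 6 it suffices to work on $\{\kappa_\infty=q\}$, where all iterates lie in $\mathscr K_q$. By Proposition 5, $S_{i,j}(\mathscr K_q)\to0$ almost surely, uniformly over windows. Theorem 1(ii) then applies to the last run.

For (10), apply Corollary 4 to $f_k(\theta,x)=(f(x)-\pi_\theta(f))1_{\mathscr K_q}(\theta)$ with $y=C_q\sqrt{nI_n}$. For large $C_q$ the probability is at most $2e^{-I_n}$, which is summable. Conclude by the Borel–Cantelli lemma and (9). ∎

## 6. Drift conditions and examples

The verifiable condition of [1] is the following.

**(DRI)** Each $P_\theta$ is irreducible and aperiodic. There are $V\ge1$, $p\ge2$ and $\beta\in(0,1]$ such that the following hold uniformly on each compact subset of $\Theta$. The constants, the set $\mathsf C$ and the probability $\mu$ may depend on that subset.

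1. $P_\theta V^p\le\lambda V^p+C1_{\mathsf C}$ with $\lambda<1$, and $P_\theta(x,\cdot)\ge\delta\mu$ for $x\in\mathsf C$, with $\delta>0$.
2. $\theta\mapsto H(\theta,\cdot)$ is bounded and $\beta$-Hölder for the norm $\|g\|_V=\sup|g|/V$.
3. $\theta\mapsto P_\theta$ is $\beta$-Hölder for the operator norms induced by $\|\cdot\|_V$ and $\|\cdot\|_{V^p}$.

Under (A1) and (DRI), the algorithm with reset, suitably tuned, is stable and convergent [1, Theorems 6 and 7, Proposition 8]. For reversible kernels, the first item alone gives (A3), by a standard argument [17].

**Proposition 8.** *If the $P_\theta$ are irreducible, aperiodic and reversible, and satisfy item 1 of (DRI), then (A3) holds.*

*Proof.* Uniformly on a compact set, $\|P_\theta^kg-\pi_\theta(g)\|_{V^p}\le C\rho^k\|g\|_{V^p}$ with $\rho<1$ [1, Section 6]. Also $\pi_\theta(V^p)<\infty$. For bounded centered $g$ it follows that $\pi_\theta(g\,P_\theta^{2k}g)=O(\rho^{2k})$, so the spectral measure of $g$ is carried by $[-\rho,\rho]$. Such functions are dense among centered functions, and (A3) holds with $\delta_{\mathscr K}=1-\rho^2$. ∎

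In the following two examples $\Theta=\mathbb R^d$ and $L_q$ is constant, so the growth of the truncation sets is unrestricted.

*Moment matching.* Let $\pi_\theta=\pi$ and $H(\theta,x)=S(x)-\theta$, with $\pi(|S|)<\infty$. Then (A1) holds with $w=|\theta-\pi(S)|^2$, and (A2) holds with $L_q=1$. The choice $S(x)=(x,xx^{\mathrm T})$ gives the moments used by the adaptive Metropolis algorithm [11]. Theorem 7 applies to any measurable rule for choosing the sampler from the estimated moments, subject to (A3). The rule may, for instance, threshold a covariance matrix or switch between blocking schemes.

*Exponential families.* Let $S$ be bounded, $p_\theta\propto e^{\langle\theta,S\rangle}$, $0\in\mathscr K_0$ and $H(\theta,x)=s_\star-S(x)$. Suppose that $s_\star$ is interior to the convex hull of the support of the law of $S$ under $\pi$. Then $\log\pi(e^{\langle\theta,S-s_\star\rangle})$ is strictly convex and coercive, with gradient $-h$. Adding a constant gives a function $w$ for (A1), and (A2) holds with $L_q=\max(1,2\sup|S|)$. This covers maximum likelihood estimation and, when $S$ is a vector of indicators, recursions of Wang–Landau type [15].

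## 7. Necessity of the conditions

### 7.1. A family of reversible models

Let $\operatorname{sat}(u)=\max(-1,\min(1,u))$. All our counterexamples have $\Theta=\mathbb R$ and $h(\theta)=\operatorname{sat}(\theta_\star-\theta)$. Thus (A1) holds with $w=(\theta-\theta_\star)^2$ and any $0<M_0<M_1$.

The state space is $\mathbb N$, possibly with countably many extra states. A kernel is specified by positive weights $\varpi_\theta(x)$ of finite sum $Z(\theta)$, and symmetric conductances $c_\theta(x,y)$. We set $P_\theta(x,y)=c_\theta(x,y)/\varpi_\theta(x)$ for $y\ne x$ and leave the remaining mass at $x$. The kernel is reversible for $\pi_\theta=\varpi_\theta/Z(\theta)$.

A *link from $x$ to $y$ of probability $u$* is an added conductance $u\varpi_\theta(x)$. Its reverse move has probability $u\varpi_\theta(x)/\varpi_\theta(y)$.

In the *base model*, $\varpi(k)=2^{-k}$. For each $k\ge1$ there is a conductance $2^{-k}/4$ between $k$ and $k-1$, and a further conductance $4^{-k}/8$ between $k$ and $0$. From $k\ge1$ the chain thus makes *ladder moves* to $k-1$ and $k+1$ with probabilities $1/4$ and $1/8$, and jumps to $0$ with probability $2^{-k}/8$. The extra states have total weight at most 1, and each has a link to $0$ of probability $1/4$.

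**Lemma 9.** *Suppose that, on each compact subset of $\Theta$, only finitely many entries of $P_\theta$ differ from those of the base model, and these are Lipschitz in $\theta$. Suppose that $P_\theta(x,0)>0$ for all $\theta,x$, and that $H$ is bounded and locally Lipschitz in $\theta$, uniformly in $x$. Then (DRI) and (A3) hold.*

*Proof.* Fix any $p\ge2$. Put $V^p(k)=(3/2)^k$, and $V^p=2$ on the extra states. The base kernel satisfies $PV^p\le\frac{47}{48}V^p$ off $0$, and $PV^p(0)<\infty$.

Given a compact set, let $\mathsf C$ consist of $0$ and the finitely many states whose rows are modified. Item 1 of (DRI) holds with $\mu$ the point mass at $0$. Items 2 and 3 hold with $\beta=1$. Irreducibility and aperiodicity follow from $P_\theta(x,0)>0$, and Proposition 8 gives (A3). ∎

Below, $D_0,D_1,\dots$ are large integers with $D_{q+1}\ge8D_q$, and $J_q=\mathbb N\cap[D_q/2,2D_q]$. The sets $J_q$ are disjoint and have base weight at most $2^{1-D_q/2}$. All cutoff functions are Lipschitz with values in $[0,1]$.

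### 7.2. The reset cannot be removed in general

A *reset-free procedure* chooses $\theta_n$, and an estimate $\hat\theta_n$ of the root, as measurable functions of an independent random seed and the measurements $H(\theta_{k-1},X_k)$, $k\le n$. The chain always moves according to $P_{\theta_n}$. This definition allows arbitrary projections, pauses, batches and data-dependent stepsizes.

**Theorem 10.** *For every reset-free procedure and every $\epsilon\in(0,1)$, there are a model and an initial state with the following properties.*

*(i) The model satisfies (A1)–(A3) and (DRI). Its kernels are reversible, and $H$ is bounded and globally Lipschitz in $\theta$.*

*(ii) With probability at least $1-\epsilon$, every measurement equals 1 and $\hat\theta_n$ does not converge to the unique root $\theta_\star$.*

*Proof.* Let $\bar\theta_n$ be the parameters chosen when every measurement equals 1. They depend only on the seed. The corresponding estimates converge with positive probability to at most countably many values. Choose $\theta_\star$ outside this countable set, and so large that

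$$\Pr\big(\theta_\star-1<\sup_n\bar\theta_n<\infty\big)\le\epsilon/3.$$

Fix integers $N_q$ with $\sum_q(3/4)^{N_q}\le\epsilon/6$. On $G=\{\sup_n\bar\theta_n=\infty\}$, every level is exceeded infinitely often. Starting from $t_0=r_0=0$, we can therefore choose successively times $t_{q+1}>t_q$ and levels $r_{q+1}>r_q+5$ such that the following holds on $G$, outside an event of probability at most $\epsilon/3$:

$$\text{for all }q,\quad\bar\theta_n\in A_q:=[r_q,r_{q+1}-5]\ \text{ for at least }N_q\text{ indices }n\in[t_q,t_{q+1}).\tag{11}$$

Choose $D_q\ge2t_{q+1}$ with $\sum_q2t_{q+2}2^{-D_q/2}\le\epsilon/6$. Put

$$\psi_q=(1-d(\cdot,A_q))_+,\qquad\tilde\psi_q=\min\{1,(2-d(\cdot,A_q))_+\}.$$

The $\tilde\psi_q$ have disjoint supports. Keeping the base conductances, add $\tilde\psi_q(\theta)$ to the weight of $D_{q+1}$. Add a link of probability $\psi_q(\theta)/4$ from each $k\in J_q$ to $D_{q+1}$.

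When $\psi_q>0$, the state $D_{q+1}$ has weight at least 1 and $J_q$ has its base weights. The reverse moves thus have total probability at most $2^{-D_q/2}$, and the off-diagonal entries of each row sum to less than 1. The function $Z$ is 1-Lipschitz with values in $[2,3]$. Set

$$H(\theta,k)=1\quad(k\ge1),\qquad H(\theta,0)=1-Z(\theta)\big(1-\operatorname{sat}(\theta_\star-\theta)\big).$$

Then $h(\theta)=\operatorname{sat}(\theta_\star-\theta)$. Only finitely many weights vary on a compact set, which gives (A2). Lemma 9 gives the rest of (i).

Start the chain at $D_0$ and drive it by $\{\bar\theta_n\}$. As long as all measurements equal 1, this is also the evolution under the procedure. If $\sup_n\bar\theta_n\le\theta_\star-1$, they all equal 1 whatever the chain does.

Otherwise, condition on a seed satisfying (11). Suppose that the chain has arrived at $D_q$ by time $t_q$. Ladder moves cannot take it out of $J_q$ by time $t_{q+1}$. The probability that it first jumps to $0$ or back to $J_{q-1}$ in this period is at most

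$$t_{q+1}\big(2^{-D_q/2}+2^{-D_{q-1}/2}\big),$$

with the second term absent for $q=0$. The probability that it stays in $J_q$ and misses every opportunity to move to $D_{q+1}$ is at most $(3/4)^{N_q}$.

Summing over $q$, the chain avoids $0$ forever with conditional probability at least $1-\epsilon/3$. All measurements therefore equal 1 with probability at least $1-\epsilon$. The choice of $\theta_\star$ completes the proof. ∎

The algorithm of [1] converges on all these models. So does the algorithm of Section 3, once its truncation sets are adapted to $\pi_\theta$ as in (A4). What a reset-free procedure cannot do is succeed without any such information.

### 7.3. Kernels with a common invariant distribution

We finally show that the requirements of Theorem 6 matter even when $\pi_\theta$ does not depend on $\theta$. Take $\mathscr K_q=[-10(q+1),10(q+1)]$, $\gamma_n=n^{-a}/6$ and $B_n\ge5$, and let $\nu$ be uniform on $[-1,1]$.

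**Theorem 11.** *Consider any one of the following cases.*

*(i) $0<a\le1$, and $\nu$ is replaced by the point mass at $0$.*

*(ii) $0<a<1/2$.*

*(iii) $0<a<1$, and run $q$ uses the stepsizes $\gamma_{q+1},\gamma_{q+2},\dots$, which is the choice $\phi(k)=1-k$ of [1].*

*(iv) $0<a\le1$, and the growth of $L_q$ is unrestricted.*

*Then there is a model satisfying (A1)–(A3) and (DRI), with $|H|\le5$ and all kernels reversible for the same $\pi$, such that $\mathbb P(\kappa_\infty=\infty)>0$. In cases (i)–(iii) one can take $L_q=5$ for all $q$.*

The mechanism is the same in all four cases. At some moment of each run the parameter is known with great precision, so that one update records the state of the chain in it. A reversible kernel can use this record to move the chain to a state of very small stationary mass. From there the chain misleads the next run.

*Proof.* **The model.** Let $z_q=10(q+1)$, except in case (iv), where $z_q=10q+9$. Put $\beta_q=2^{-D_q/8}$ and $N_q=4^{D_{q+1}}$. For each $q$ add a state $s_q$ of weight $\beta_q^2$, and states $(q,i)$, $1\le i\le N_q$, each of weight $\beta_q/N_q$. For large $D_0$ the total weight satisfies $Z\le3$. Set

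$$H(\theta,k)=1\ \ (k\ge1),\qquad H(\theta,s_q)=\operatorname{sat}\big(\Lambda_q(z_q-\theta)\big),\qquad H(\theta,(q,i))=-i/N_q,$$

$$H(\theta,0)=-Z\operatorname{sat}(\theta)-\sum_{x\ne0}\varpi(x)H(\theta,x).$$

Here $\Lambda_q\ge1$, and $\Lambda_q=1$ in cases (i)–(iii). Then $h=-\operatorname{sat}$ and $|H|\le5$. The field $H$ is locally Lipschitz uniformly in $x$, and it is 5-Lipschitz in cases (i)–(iii).

The links depend on a precision $\eta_q\le1$, an integer $T_q$ and compact sets $A_{q,i}\subset[z_q-2,z_q+1]$, chosen below so that

$$\text{no point belongs to more than }2^{D_{q+1}/2}\text{ of the sets }A_{q,1},\dots,A_{q,N_q}.\tag{12}$$

Sufficiently small neighborhoods of these sets have the same property. There are thus cutoffs $\chi_{q,i}$, equal to 1 on $A_{q,i}$ and to 0 for $|\theta-z_q|\ge4$, with $\sum_i\chi_{q,i}\le2^{D_{q+1}/2}$. Add the following links.

- From each $k\in J_q$ to $s_q$, with probability $\psi_q(\theta)/4$. Here $\psi_q=1$ on $[z_q-3,z_q-2]$ and $\psi_q=0$ outside $(z_q-4,z_q-1)$.
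- From $s_q$ to each $(q,i)$, with probability $\chi_q(\theta)/(4N_q)$. Here $\chi_q=1$ for $|\theta-z_q|\le\eta_q/2$ and $\chi_q=0$ for $|\theta-z_q|\ge\eta_q$.
- From $(q,i)$ to $D_{q+1}$, with probability $(1-2\beta_q)\chi_{q,i}(\theta)$.

The reverse moves from $s_q$, from $(q,i)$ and from $D_{q+1}$ have total probabilities at most $\beta_q^2$, $\beta_q$ and $\beta_{q+1}^4$ respectively.

Finally, lower the probability of the links from $s_q$ and $(q,i)$ to $0$ to the value $\beta_q/T_q$ when $|\theta-z_q|\le4$, interpolating linearly to the base value $1/4$ at distance 5. For large $D_0$ the off-diagonal entries of every row sum to at most 1, and $P_\theta(0,0)>0$. Lemma 9 applies.

**The itinerary.** Start at $X_0=D_0$, an event of positive probability. Stage $q$ of the intended itinerary begins when the chain arrives at $D_q$, and has two phases.

In the first phase, the parameter increases until run $q-1$ ends (if $q\ge1$), and then increases in run $q$ until it exceeds $z_q-1$. Meanwhile the chain stays in $J_q$ until it moves to $s_q$, where it remains. Throughout this phase $H=1$.

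In the second phase, the chain stays at $s_q$ while the parameter approaches $z_q$ without leaving $\mathscr K_q$. It then moves to some $(q,i)$, at a step whose stepsize has index at most $T_q$, and moves to $D_{q+1}$ at the next step.

We choose the constants inductively so that, along the itinerary,

$$\text{the first phase of stage }q\text{ lasts at most }D_q/2\text{ steps,}\tag{13}$$

and so that it ends at a stepsize index bounded by a deterministic $n_q$. For $q=0$ this holds when $D_0$ is large.

**Choice of the constants.** Suppose that $D_q$ and $n_q$ are fixed. Write $D=D_{q+1}$, and let $C_q$ denote constants which do not depend on $D$.

We shall choose $T_q\ge n_q+D_q$ so that, as long as the chain stays at $s_q$, we have $|\theta-z_q|\le\eta_q/2$ from index $T_q-D_q$ on. Let $E_q\subset[z_q-\eta_q,z_q+\eta_q]$ be a compact set containing every parameter value at which the itinerary can leave $s_q$. After the move to $(q,i)$, the parameter lies in

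$$A_{q,i}:=\{\theta-\gamma_ni/N_q:\ \theta\in E_q,\ 1\le n\le T_q\}.$$

In the next first phase the stepsizes add up to at most $C_q$. Outside case (iii), that phase therefore lasts at most $C_qT_q^a$ steps. In every case a deterministic bound $n_{q+1}$ exists. It remains to obtain (12), and (13) for $q+1$.

*Case (i).* Take $\eta_q=1$. In the second phase each step at $s_q$ multiplies $z_q-\theta$ by $1-\gamma_n$, so $T_q$ can be chosen independently of $D$. The parameter on leaving $s_q$ is determined by the starting time of the run and the current time. We can thus take $E_q$ with at most $T_q^2$ elements. No point then belongs to more than $T_q^3$ of the $A_{q,i}$, and both requirements hold for large $D$.

*Cases (ii) and (iii).* Take $\eta_q=8^{-D}$ and $E_q=[z_q-\eta_q,z_q+\eta_q]$. The same contraction allows $T_q\le C_qD^{1/(1-a)}$. For large $D$ we have $2\eta_q<\gamma_{T_q}/N_q$. For each $n\le T_q$ the intervals $E_q-\gamma_ni/N_q$ are then disjoint. No point belongs to more than $T_q$ of the $A_{q,i}$, which gives (12).

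In case (ii), the next first phase lasts at most $C_qD^{a/(1-a)}=o(D)$ steps, because $a<1/2$.

In case (iii), let $\gamma_n$ be the stepsize used at $(q,i)$. After this update the parameter is within $2\gamma_n$ of the endpoint $z_q$ of $\mathscr K_q$. Since $\gamma_{n+1}+\dots+\gamma_{n+10}>2\gamma_n$, run $q$ ends within ten steps. The counter is then rewound, so the whole phase lasts at most $C_q$ steps. In both cases (13) holds for large $D$.

*Case (iv).* Choose $m$ with $\sum_{n_q<k\le m}\gamma_k>1$, and put $\Lambda_q=1/\gamma_m$. In the second phase, while the chain is at $s_q$ and $k\le m$, the distance $u_k=|\theta_k-z_q|$ satisfies

$$u_k\le\max(u_{k-1}-\gamma_k,\ \gamma_k-\gamma_m).$$

It stays below 1. By the choice of $m$, the inequality $u_k\le\gamma_k-\gamma_m$ holds at some $k\le m$. It then persists up to $m$, because $\gamma_{k-1}\le2\gamma_k$. Hence the parameter equals $z_q$ from index $m$ on, and we may take $T_q=m+D_q$ whatever $\eta_q$ is. With $\eta_q$ and $E_q$ as in case (ii), both requirements hold for large $D$.

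**Probability of the itinerary.** Condition on its having been followed up to the beginning of stage $q$. By (13), ladder moves cannot leave $J_q$ during the first phase. A first deviation from the itinerary can occur only in the following ways.

- A jump from $J_q$ to $0$, or a reverse move, occurs during the first phase. This has probability at most $D_q\beta_q^2$.
- The chain misses the move to $s_q$. Stepsizes in run $q$ are at most $\gamma_{q+1}$, so the parameter visits $[z_q-3,z_q-2]$ at least $\lfloor6(q+1)^a\rfloor$ times. This has probability at most $(3/4)^{\lfloor6(q+1)^a\rfloor}$.
- The chain jumps from $s_q$ to $0$ by index $T_q$. This has probability at most $\beta_q$.
- The chain is still at $s_q$ after index $T_q$. This has probability at most $(3/4)^{D_q}$.
- The chain fails to move from $(q,i)$ to $D_{q+1}$. This has probability $2\beta_q$.

Let $e_q$ be the sum of these bounds. For large $D_0$ we have $e_q\le1/2$ for all $q$, and $\sum_qe_q<\infty$. The itinerary is therefore followed forever with probability at least $\prod_q(1-e_q)>0$. On this event every run ends. ∎

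Theorems 6 and 11(ii) identify $1/2$ as the critical stepsize exponent for stability without reset, already for bounded fields and reversible kernels with a common target. They do not decide the value $a=1/2$ itself.
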